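\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{The Log-Determinant Bregman Proximal Point Algorithm on Convex Polynomials: A Degree Threshold for Convergence of the Iterates}
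\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the iterates of the Bregman proximal point algorithm (BPPA) with the kernel $-\log\det$ converge when a convex polynomial is minimized over a bounded, strictly feasible spectrahedron. For a constant proximal parameter, the answer depends on the degree, and the threshold is eight. Below degree eight, and in particular for convex quadratic semidefinite programs, the iterates converge to an optimal solution at a polynomial rate. Neither uniqueness nor strict complementarity is assumed. This holds for the inexact BPPA of Yang and Toh with tolerances $O(k^{-p})$, $p>1$. With suitably scaled tolerances, it also holds for polynomially or geometrically decreasing parameters. The limit is the endpoint of the central path of a reweighted objective. Some regularity of the parameters is needed, as a $4\times4$ quadratic example shows. In degree eight, and for a sufficiently large matrix size, we construct a convex polynomial on the unit-trace matrices for which the exact iterates with any constant parameter fail to converge from an open set of starting points. The same threshold holds for the Bregman proximal gradient method with an admissible constant step size.

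\vspace{3mm}
\noindent{\bf Keywords:} Proximal point algorithm; Bregman distance; inexact condition; semidefinite programming; central path; limit cycle.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns the convex semidefinite program
\begin{equation}\label{prob}
f^*:=\min_X~f(X)\quad\mathrm{s.t.}\quad X\in\Omega:=\{X\in\bS^n_+:\ \mathcal{A}(X)=b\},
\end{equation}
where $f:\bS^n\to\R$ is convex, $\mathcal{A}$ is linear, and $\Omega$ is bounded and contains a positive definite matrix. Our main interest is in polynomial objectives. These include the nearest correlation matrix problem and least-squares estimation of quantum states. The Bregman proximal point algorithm (BPPA) for \eqref{prob} reads
\begin{equation}\label{bppa}
X^{k}\approx\arg\min_X\big\{f(X)+\gamma_k\D(X,X^{k-1}):\ \mathcal{A}(X)=b\big\},
\end{equation}
where $\gamma_k>0$ and $\D$ is the Bregman distance of a kernel $\phi$. We take $\phi(X)=-\log\det X$, the standard barrier of semidefinite programming.

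Classical proofs that the whole sequence converges require $\phi$ to be a Bregman function \cite{cz92,ct93,e98,ss00}. Under that hypothesis, Yang and Toh \cite{yt22} proved convergence for a flexible inexact version (iBPPA), in which the subgradient of the objective and the gradient of the kernel are taken at two different points. A Bregman function is finite on the boundary of its zone, and $Y^k\to Y$ implies $\D(Y,Y^k)\to0$. These axioms suit the entropy on the nonnegative orthant, but not the semidefinite cone. Indeed, Pauwels \cite{p23} showed that, for a continuous Legendre kernel on a compact domain, the second axiom holds only if the domain is a polytope. For $-\log\det$, even the first one fails: every singular solution is at infinite Bregman distance from all iterates.

For interior proximal methods on the semidefinite cone, it is known that the function values converge and that cluster points are optimal \cite{at06,dt98}. For logarithmic barriers, the tight rate $O(\log k/k)$ was obtained in \cite{dmt26}. Convergence of the sequence follows if the solution is unique or if an interior solution exists; see \cite{l26} for the latter case. It also follows if $f$ is linear, because the exact iterates then lie on a central path \cite{cfos08,isc99}, and central paths converge for algebraic or analytic data \cite{gp02,hkr02}. For nonlinear $f$, the iterates leave the central path. Arguments of Kurdyka--{\L}ojasiewicz type cover kernels with full domain \cite{bstv18}, and the recent framework \cite{cfs26} reaches the boundary for separable kernels. To our knowledge, convergence of \eqref{bppa} with $-\log\det$ has been open even for convex quadratic $f$.

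On the negative side, Bolte and Pauwels \cite{bp22} constructed a divergent mirror descent sequence on a square, with a kernel built for that purpose by an infinite interpolation process. One might expect such behavior to disappear when the kernel is the standard one and the data are both convex and algebraic. We show that this expectation is correct below degree eight and wrong in degree eight. Our results are the following, where $\sigma_k:=\sum_{i=1}^k\gamma_i^{-1}$.

\begin{itemize}
\item[{\bf 1.}] Let $f$ be a convex polynomial of degree less than eight. Suppose that the parameters are regular in the sense of Assumption \ref{assB}, which allows constant, polynomially decreasing and geometrically decreasing $\gamma_k$, and that the tolerances are $O(\sigma_k^{-p})$ with $p>1$. Then the iBPPA converges at the rate $O(\sigma_k^{-\epsilon})$ for some $\epsilon>0$, and we identify its limit; see Theorem \ref{thm-conv}. The theorem also covers a class of nonpolynomial objectives.

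\item[{\bf 2.}] The limit can depend on the asymptotic ratio $\sigma_{k-1}/\sigma_k$. As a result, there is a $4\times4$ convex quadratic problem on which the exact BPPA diverges for some nonincreasing sequence $\{\gamma_k\}$; see Proposition \ref{prop-quad}.

\item[{\bf 3.}] For some large $n$, there is a convex polynomial of degree eight on the unit-trace matrices with the following property. Whenever $\sigma_k\to\infty$ and $\sigma_{k-1}/\sigma_k\to1$, for instance for constant $\gamma_k$, the exact BPPA diverges from an open set of starting points; see Theorem \ref{thm-div}.
\end{itemize}
The first and third results also hold for the Bregman proximal gradient method with an admissible constant step size.

Both sides of the threshold come from one mechanism. Near a solution, $f$ grows with different orders in different directions. After rescaling, the accumulated gradients in these directions forget their past at different rates. Below degree eight, convexity prevents different orders from interacting in the leading term of $f$, and this yields a Lyapunov function. In degree eight, the orders four and eight can interact, and the two rates can sustain a limit cycle.

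Section \ref{sec-pre} collects the tools and proves a normal form for convex polynomials. Section \ref{sec-conv} proves convergence, and Section \ref{sec-quad} specializes it to quadratic problems. The example of degree eight is built in Section \ref{sec-div}. Section \ref{sec-end} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec-pre}

The space $\bS^n$ of symmetric matrices carries the trace inner product and its norm $\|\cdot\|$. The matrix units are $E_{ij}$, and $a_+:=\max\{a,0\}$. We write $\bL:=\ker\mathcal{A}$ and $\Omega^+:=\{X\in\Omega:X\succ0\}$. The indicator function of $\{X:\mathcal{A}(X)=b\}$ is $\delta_{\mathcal{A}}$, and $\rho$ is the diameter of $\Omega$. The following assumption is in force throughout.

\begin{assumption}\label{assA}
The function $f:\bS^n\to\R$ is convex, $\Omega$ is bounded, $\Omega^+\neq\emptyset$ and $\phi=-\log\det$.
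\end{assumption}

For $X,Y\succ0$ we have $\nabla\phi(X)=-X^{-1}$ and
\[
\D(X,Y):=\phi(X)-\phi(Y)-\ip{\nabla\phi(Y)}{X-Y}={\textstyle\sum_i}(\lambda_i-1-\log\lambda_i),
\]
where the $\lambda_i$ are the eigenvalues of $Y^{-1}X$. Hence, uniformly over $X\in\Omega^+$,
\begin{equation}\label{close}
\|X-Y\|=O\big(\D(X,Y)^{1/2}\big)\quad\text{as }\D(X,Y)\to0 .
\end{equation}
We also use the barrier inequality
\begin{equation}\label{barrier}
\ip{X^{-1}}{X-Y}\le n\qquad(X\succ0,\ Y\succeq0).
\end{equation}

The first lemma lists standard facts of real algebraic geometry.

\begin{lemma}[\cite{bcr98,dm96}]\label{lem-sa}
Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $h:[t_0,\infty)\to\R$ is $C^1$ for large $t$, has a limit in $[-\infty,\infty]$, and satisfies $|h(t)|<t^m$ for some integer $m\geq1$ and all large $t$. If $h$ is bounded, then $h(t)-\lim h$ and $th'(t)$ are $O(t^{-\epsilon})$ for some $\epsilon>0$.
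\end{lemma}

We call a periodic orbit $\Gamma$ of a smooth vector field a \emph{stable cycle} if all its Floquet multipliers, apart from one equal to $1$, have modulus less than $1$. The distance of nearby solutions to such an orbit decays uniformly at an exponential rate \cite[Chapter IX]{h02}. Let $\Gamma_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\Gamma$. We need the following form of the well-known robustness of stable cycles.

\begin{lemma}\label{lem-cycle}
Let $\Gamma$ be a stable cycle of $\Phi$. For every small $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $w(\tau)$, $\tau\ge0$, be a continuous, piecewise $C^1$ curve with $w(0)\in\Gamma$. Suppose that $\|\dot w(\tau)-\Phi(w(\tau))\|\le\varepsilon'$ for almost all $\tau$ such that $w([0,\tau])\subseteq\Gamma_\varepsilon$. Then $w$ stays in $\Gamma_\varepsilon$, and it comes within $\varepsilon$ of each point of $\Gamma$ at arbitrarily late times.
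\end{lemma}
\begin{proof}
Fix $\tau_0$, larger than the period, such that the time-$\tau_0$ flow at least halves the distance to $\Gamma$ near $\Gamma$. Choose $\varepsilon_1\le\varepsilon/2$ so small that this holds on $\Gamma_{\varepsilon_1}$, and that every solution starting in $\Gamma_{\varepsilon_1}$ stays within $\varepsilon/2$ of some solution on $\Gamma$ for time $\tau_0$. Let $\ell$ be a Lipschitz constant of $\Phi$ on $\Gamma_\varepsilon$, and choose $\varepsilon'$ with $\varepsilon'\tau_0e^{\ell\tau_0}\le\varepsilon_1/2$.

Suppose that $w([0,\tau])\subseteq\Gamma_\varepsilon$ and $w(\tau)\in\Gamma_{\varepsilon_1}$. By Gronwall's inequality, $w$ stays within $\varepsilon_1/2$ of the exact solution through $w(\tau)$ during $[\tau,\tau+\tau_0]$. So it follows a full turn of $\Gamma$ within distance $3\varepsilon/4$, and $w(\tau+\tau_0)\in\Gamma_{\varepsilon_1}$. The claim follows by induction.
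\end{proof}

We next introduce the property of $f$ on which convergence rests.

\begin{definition}[\textbf{Splitting property}]\label{def-split}
We say that $f$ \emph{splits} at an optimal solution $X^*$ if there exist $C\in\bL$, mutually orthogonal subspaces $\bU_1,\dots,\bU_r$ of $\bL$ (possibly trivial), and a function $q$ on $\bU:=\bU_1\oplus\dots\oplus\bU_r$ such that
\[
f(X^*+x)=f^*+\ip{C}{x}+q(u)\qquad(x\in\bL),
\]
where $u=(u_1,\dots,u_r)$ is the projection of $x$ onto $\bU$, and such that, for some $\epsilon>0$,
\begin{equation}\label{split}
q(u)=g(u)+O\big(g(u)^{1+\epsilon}\big)\ \text{ as }u\to0,\qquad g(u)={\textstyle\sum_{j=1}^r}g_j(u_j).
\end{equation}
Here each $g_j$ is a convex homogeneous polynomial of degree $2j$ that is positive on $\bU_j\setminus\{0\}$.
\end{definition}

In this situation $q$ is convex with $q(0)=0$ and $\nabla q(0)=0$. Therefore
\begin{equation}\label{signs}
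q\ge0,\qquad \ip{C}{X-X^*}\ge0\quad(X\in\Omega).
\end{equation}
For $t>0$, define the linear map $\T_t:\bL\to\bU$ by $\T_tx:=\sum_jt^{1/(2j)}u_j$. Then $g(\T_tx)=t\,g(u)$. On $\bU$, the map $\T_t$ is self-adjoint with inverse $\T_{1/t}$.

The flag of subspaces in the next proof comes from Schulz's normal form for convex functions of finite type \cite{s91}. The additional point is that mixed terms cannot occur below degree eight.

\begin{lemma}[\textbf{Normal form below degree eight}]\label{lem-normal}
A convex polynomial $f$ of degree less than eight splits at every optimal solution, with $r=3$.
\end{lemma}
\begin{proof}
Let $C$ be the projection of $\nabla f(X^*)$ onto $\bL$, and put $q(x):=f(X^*+x)-f^*-\ip{C}{x}\ge0$. Let
\[
\bL_j:=\{x\in\bL:\ q(sx)=O(s^{2j})\text{ as }s\to0\}.
\]
These sets are subspaces, because $q(s(x+x'))\le\frac12q(2sx)+\frac12q(2sx')$. Clearly $\bL_1=\bL$. The degree bound gives $q=0$ on $\bL_4$, so the convex function $q$ is invariant under translations by $\bL_4$. Let $\bU_j$ be the orthogonal complement of $\bL_{j+1}$ in $\bL_j$, for $j=1,2,3$.

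Give a monomial of degrees $(d_1,d_2,d_3)$ in $(u_1,u_2,u_3)$ the weight $d_1/2+d_2/4+d_3/6$. For fixed $u$,
\[
0\le t\,q(\T_{1/t}u)\le\tfrac t3{\textstyle\sum_j}\,q\big(3t^{-1/(2j)}u_j\big)=O(1)\qquad(t\to\infty).
\]
So $q$ has no terms of weight less than $1$, and its part $g$ of weight $1$ equals $\lim_{t\to\infty}t\,q(\T_{1/t}\,\cdot)$. In particular, $g$ is convex. The degrees that can occur in $g$ are
\[
(2,0,0),\quad(0,4,0),\quad(0,0,6),\quad(1,2,0),\quad(0,2,3),\quad(1,0,3).
\]
The Hessian of $g$ in $u_2$, evaluated at $u_2=0$, comes from the terms $(1,2,0)$ and $(0,2,3)$. It is positive semidefinite and odd in $(u_1,u_3)$, so these terms vanish. The Hessian in $u_3$ is positive semidefinite and affine in $u_1$. Hence it does not depend on $u_1$, and the terms $(1,0,3)$ vanish too. Thus $g=\sum_jg_j(u_j)$.

A nonnegative polynomial in one variable vanishes to even order or identically. So $g_j(u_j)=0$ implies $u_j\in\bL_{j+1}$, that is, $u_j=0$. Finally, $\|u_j\|=O(g(u)^{1/(2j)})$, and all terms of $q-g$ have weight at least $13/12$. This gives \eqref{split} with $\epsilon=1/12$.
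\end{proof}

Splitting also holds for $f(X)=h(\mathcal{B}X)+\ip{C'}{X}$, where $\mathcal{B}$ is linear and $h$ is $C^3$ with positive definite Hessian. In that case take $r=1$, let $\bU_1$ be the orthogonal complement of $\bL\cap\ker\mathcal{B}$ in $\bL$, and apply Taylor's formula.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the inexact Bregman proximal point algorithm}\label{sec-conv}

In this section we analyze Algorithm \ref{alg}, which is the iBPPA of \cite{yt22} applied to \eqref{prob}. The exact BPPA is the case $\mu_k=\nu_k=\eta_k=0$. As usual, $\partial_\nu$ denotes the $\nu$-subdifferential.

\begin{algorithm}[h]
\caption{The iBPPA with the log-determinant kernel}\label{alg}
\textbf{Input:} $X^0\succ0$, parameters $\gamma_k>0$ and tolerances $\mu_k,\nu_k,\eta_k\ge0$.\\
\textbf{For} $k=1,2,\dots$, compute $X^k\succ0$ and $\tX^k\in\Omega^+$ such that, for some $\Delta^k\in\bS^n$,
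\begin{equation}\label{cond}
\begin{gathered}
\Delta^k\in\partial_{\nu_k}(f+\delta_{\mathcal{A}})(\tX^k)+\gamma_k\big(\nabla\phi(X^k)-\nabla\phi(X^{k-1})\big),\\
\|\Delta^k\|\le\eta_k,\qquad\D(\tX^k,X^k)\le\mu_k .
\end{gathered}
\end{equation}
\end{algorithm}

Let $\sigma_0:=0$, $\sigma_k:=\sum_{i\le k}\gamma_i^{-1}$ and $\theta_k:=(\gamma_k\sigma_k)^{-1}=1-\sigma_{k-1}/\sigma_k$. We call a sequence \emph{negligible} if it is $O(\sigma_k^{-\epsilon})$ for some $\epsilon>0$, and \emph{moderate} if it is $O((\log\sigma_k)^a)$ for some $a>0$. The product of a negligible and a moderate sequence is negligible.

\begin{assumption}\label{assB}
The parameters and tolerances satisfy the following conditions.
\begin{itemize}
\item[{\rm(i)}] $\bar\gamma:=\sup_k\gamma_k<\infty$, and $\sigma_{k-1}/\sigma_k-\varrho$ is negligible for some $\varrho\in(0,1]$.
\item[{\rm(ii)}] $\mu_k+\nu_k+\eta_k=O(\sigma_k^{-p})$ for some $p>1$.
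\end{itemize}
\end{assumption}

Part (i) holds with $\varrho=1$ if $\gamma_k$ stays between two positive constants, or if $\gamma_k=k^{-a}$ with $a>0$. It also holds for $\gamma_k=\gamma\varrho^k$ with $0<\varrho<1$. These cases include the three schedules in \cite[Remark 3.1]{yt22}. Under Assumption \ref{assB},
\begin{equation}\label{tails}
e_k:=\mu_k+\gamma_k^{-1}(\nu_k+\rho\eta_k)=O(\gamma_k^{-1}\sigma_k^{-p}),\qquad\sum_{i>k}\gamma_i^{-1}\sigma_i^{-p}\le\frac{\sigma_k^{1-p}}{p-1}.
\end{equation}

We begin with the function values. The passage from averages to the last iterate uses the suffix-averaging device of Shamir and Zhang \cite{sz13}.

\begin{lemma}[\textbf{Function values}]\label{lem-val}
Under Assumptions \ref{assA} and \ref{assB}, we have $f_k:=f(\tX^k)-f^*=O(\sigma_k^{-1}\log\sigma_k)$.
\end{lemma}
\begin{proof}
Let $U\in\Omega^+$. As in \cite[Lemma 3.1]{yt22}, combine \eqref{cond} with the identity
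\begin{multline*}
\ip{\nabla\phi(X^k)-\nabla\phi(X^{k-1})}{U-\tX^k}\\
=\D(U,X^{k-1})-\D(U,X^k)+\D(\tX^k,X^k)-\D(\tX^k,X^{k-1})
\end{multline*}
to obtain
\begin{equation}\label{descent}
\gamma_k^{-1}\big(f(\tX^k)-f(U)\big)\le\D(U,X^{k-1})-\D(U,X^k)+e_k .
\end{equation}
Fix a solution $X^*$, a point $\bar X\in\Omega^+$ and a large $K$. For $U=X^*+\sigma_K^{-1}(\bar X-X^*)$ we have $f(U)-f^*=O(\sigma_K^{-1})$ and $\D(U,X^0)\le n\log\sigma_K+O(1)$. Summing \eqref{descent} gives $\sum_{k\le K}\gamma_k^{-1}f_k=O(\log\sigma_K)$.

For $j<K$, put $T_j:=\sigma_K-\sigma_j\ge1/\bar\gamma$ and $S_j:=T_j^{-1}\sum_{k=j+1}^K\gamma_k^{-1}f_k$. Let $j_0$ be the last index with $\sigma_{j_0}\le\sigma_K/2$. Then $S_{j_0}=O(\sigma_K^{-1}\log\sigma_K)$. For $j_0<j<K$, sum \eqref{descent} with $U=\tX^j$ over $j<k\le K$. This yields
\[
S_j-f_j\le T_j^{-1}\Big(\mu_j+\sum_{k=j+1}^Ke_k\Big)=O(\sigma_K^{-p}),
\]
uniformly in $j$. Moreover, $S_j-S_{j-1}=(\gamma_jT_{j-1})^{-1}(S_j-f_j)$ and $(\gamma_jT_{j-1})^{-1}\le\log(T_{j-1}/T_j)$. Hence $f_K=S_{K-1}\le S_{j_0}+O(\sigma_K^{-p}\log\sigma_K)$.
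\end{proof}

For the rest of this section, $f$ splits at $X^*$, and $x$ stands for $X-X^*$. We reweight $g$ by
\begin{equation}\label{weights}
\pi_j:=\sum_{i=0}^{2j-1}\varrho^{\,i/(2j)},\qquad\bar g_j:=\pi_jg_j,\qquad\bar g(u):=\sum_{j=1}^r\bar g_j(u_j).
\end{equation}
Note that $\pi_j=2j$ when $\varrho=1$. We also set
\[
Z^k:=\nabla\phi(X^0)+{\textstyle\sum_{i\le k}}\gamma_i^{-1}\Delta^i,\qquad Z^\infty:=\lim_kZ^k,\qquad u^k:=\T_{\sigma_k}(\tX^k-X^*).
\]
By \eqref{tails}, the limit exists and $Z^k-Z^\infty$ is negligible. The next lemma describes the accumulated subgradients after rescaling.

\begin{lemma}[\textbf{Rescaled dual recursion}]\label{lem-rec}
Under Assumptions \ref{assA} and \ref{assB}, there are $y^k\in\bU$ such that the following statements hold.
\begin{itemize}
\item[{\rm(i)}] $\ip{\nabla\phi(X^k)}{x}=\ip{Z^k-\sigma_kC}{x}-\ip{y^k}{\T_{\sigma_k}x}$ for all $x\in\bL$.
\item[{\rm(ii)}] The sequences $\{u^k\}$ and $\{y^k\}$ are moderate.
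\item[{\rm(iii)}] For all $j$ and all large $k$,
\[
y^k_j-y^{k-1}_j=\beta_{j,k}\big(\nabla\bar g_j(u^k_j)-y^k_j+\varepsilon^k_j\big),\qquad\frac{\theta_k}{2r}\le\beta_{j,k}\le\frac{2\theta_k}{\varrho},
\]
where $\{\varepsilon_j^k\}$ is negligible.
\end{itemize}
\end{lemma}
\begin{proof}
Write the projection onto $\bL$ of the subgradient in \eqref{cond} as $C+d^k$. Then $d^k$ is a $\nu_k$-subgradient of $x\mapsto q(u)$ at $\tX^k-X^*$. This function depends only on $u$, so $d^k\in\bU$. Put $y^0:=0$ and $y^k:=\T_{1/\sigma_k}\sum_{i\le k}\gamma_i^{-1}d^i$. Dividing \eqref{cond} by $\gamma_k$ and summing gives (i).

Let $q_t(u):=t\,q(\T_{1/t}u)$. By \eqref{split}, $q_t(u)=g(u)+O(t^{-\epsilon}g(u)^{1+\epsilon})$ whenever $g(u)/t$ is small. In particular, for large $t$ we have $q_t\ge c>0$ on the unit sphere of $\bU$. Convexity then gives $q_t(u)\ge c\|u\|$ for $\|u\|\ge1$. By \eqref{signs} and Lemma \ref{lem-val}, $q_{\sigma_k}(u^k)\le\sigma_kf_k=O(\log\sigma_k)$. So $\{u^k\}$ is moderate.

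The vector $\hat d^k:=\sigma_k\T_{1/\sigma_k}d^k$ is a $\sigma_k\nu_k$-subgradient of $q_{\sigma_k}$ at $u^k$. Taylor's formula for $g$ therefore gives
\[
\ip{\hat d^k-\nabla g(u^k)}{h}\le a_k\|h\|^2+b_k\qquad(h\in\bU,\ \|h\|\le1),
\]
with $\{a_k\}$ moderate and $\{b_k\}$ positive and negligible. Taking $\|h\|=\sqrt{b_k}$ shows that $\hat d^k-\nabla g(u^k)$ is negligible. In particular, $\{\hat d^k\}$ is moderate.

Let $\lambda_{j,k}:=1-(1-\theta_k)^{1/(2j)}$ and $\pi_{j,k}:=\theta_k/\lambda_{j,k}=\sum_{i=0}^{2j-1}(1-\theta_k)^{i/(2j)}\in[1,2j]$. By the definition of $y^k$,
\[
y^k_j=(1-\lambda_{j,k})\,y^{k-1}_j+\lambda_{j,k}\,\pi_{j,k}\hat d^k_j .
\]
This is a convex combination, so $\{y^k\}$ is moderate and (ii) holds. By Assumption \ref{assB}(i), $\pi_{j,k}-\pi_j$ is negligible. Rearranging the last display gives (iii) with $\beta_{j,k}=\lambda_{j,k}/(1-\lambda_{j,k})$. The bounds on $\beta_{j,k}$ follow from $\theta_k/(2r)\le\lambda_{j,k}\le\theta_k$ and from $1-\theta_k\ge\varrho/2$ for large $k$.
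\end{proof}

We shall compare the iterates with the \emph{reweighted central path} $X(t)=X^*+x(t)$, $t\ge1$. It is defined as the unique minimizer in
\begin{equation}\label{path}
\omega(t):=\min_{X\in\Omega^+}\big\{\phi(X)-\ip{Z^\infty}{x}+t\ip{C}{x}+\bar g(\T_tx)\big\}.
\end{equation}
The optimality condition of \eqref{path} is semialgebraic, so $X(t)$ is a bounded semialgebraic curve. By Lemma \ref{lem-sa}, it has a limit $X^\infty$, and $X(t)-X^\infty=O(t^{-\epsilon})$ for some $\epsilon>0$. Pairing the optimality condition with $x(t)$, and using \eqref{barrier} and \eqref{signs}, we get
\begin{equation}\label{pathbd}
\bar g(\T_tx(t))\le\ip{\nabla\bar g(\T_tx(t))}{\T_tx(t)}\le n+\rho\|Z^\infty\| .
\end{equation}
Hence $\T_tx(t)$ is bounded.

The comparison takes place in the dual. For $t,L\ge1$, $y\in\bU$ and $Z\in\bS^n$, define
\begin{align*}
\mathcal{L}(X;t,y,Z)&:=\ip{Z-tC}{x}-\ip{y}{\T_tx}-\phi(X),\\
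\Psi_L(t,y,Z)&:=\max_{X\in\Omega^+}\big\{\mathcal{L}(X;t,y,Z)-(\|\T_tx\|-L)_+^2\big\},\\
\Xi_L(t,y,Z)&:=\Psi_L(t,y,Z)-\Psi_L(t,0,0).
\end{align*}
The maximizer is unique and continuous in the parameters, so $\Psi_L$ is $C^1$. The following lemma says that $\Xi_L$ hardly depends on $t$. It is the reason why no nondegeneracy assumption on \eqref{prob} is needed.

\begin{lemma}[\textbf{Slow variation of the dual function}]\label{lem-slow}
There are $m\geq1$ and $L_0$ such that $|t\,\partial_t\Xi_L(t,y,Z)|\le1/L$ whenever $L\ge L_0$, $t\ge L^m$, $\|y\|\le L$ and $\|Z\|\le L$.
\end{lemma}
\begin{proof}
The maximizer $X$ is the unique solution of a semialgebraic system, so it is a semialgebraic function of $(L,t,y,Z)$. By the envelope theorem, $\nabla_y\Psi_L=-\T_tx$ and $\nabla_Z\Psi_L=x$, while $\partial_t\Psi_L$ is the $t$-derivative of the maximand. None of these expressions contains a logarithm. Thus all partial derivatives of $\Xi_L$ are semialgebraic in $(L,t,y,Z)$.

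Let $\mathcal{K}_L:=\{(y,Z):\|y\|\le L,\ \|Z\|\le L\}$. For $(y,Z)\in\mathcal{K}_L$, pair the optimality condition with $x$ and use \eqref{barrier} and \eqref{signs}. This gives
\[
\big(2(\|\T_tx\|-L)_+-L\big)\,\|\T_tx\|\le n+\rho L .
\]
So, for fixed $L$, the gradient of $\Xi_L$ in $(y,Z)$ is bounded on $[1,\infty)\times\mathcal{K}_L$. Since $\Xi_L(t,0,0)=0$, the function $\Xi_L$ is bounded there too.

Consider the semialgebraic function $M(t,L):=\max_{\mathcal{K}_L}|t\,\partial_t\Xi_L|$. Fix $L$, let $\zeta(t)\in\mathcal{K}_L$ be a semialgebraic selection of maximizers, and put $h(t):=\Xi_L(t,\zeta(t))$. For large $t$, the function $th'(t)$ is defined and semialgebraic, so it has a limit. This limit is zero because $h$ is bounded. Also $t\zeta'(t)\to0$ by Lemma \ref{lem-sa}. Hence
\[
M(t,L)=\big|th'(t)-\ip{\nabla_{(y,Z)}\Xi_L}{t\zeta'(t)}\big|\to0\qquad(t\to\infty).
\]
It follows that $T(L):=\inf\{T\ge1:M(t,L)\le1/L\text{ for all }t\ge T\}$ is finite for every $L\geq1$. It is semialgebraic, so $T(L)<L^m$ for some $m$ and all large $L$.
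\end{proof}

We can now prove the main convergence result.

\begin{theorem}[\textbf{Convergence of the iBPPA}]\label{thm-conv}
Suppose that Assumptions \ref{assA} and \ref{assB} hold and that $f$ splits at some optimal solution. The latter is true if $f$ is a convex polynomial of degree less than eight. Then the endpoint $X^\infty$ of the path \eqref{path} solves \eqref{prob}, and there is $\epsilon>0$ such that the sequences of Algorithm \ref{alg} satisfy
\[
\D\big(X(\sigma_k),X^k\big)+\|X^k-X^\infty\|+\|\tX^k-X^\infty\|=O(\sigma_k^{-\epsilon}).
\]
\end{theorem}
\begin{proof}
Fix a large $K$, put $L:=\sigma_K^{1/(2m)}$, and let $k_0$ be the first index with $\sigma_{k_0}\ge\sigma_K^{1/2}=L^m$. Since $\varrho>0$, we have $\sigma_{k_0}=O(\sigma_K^{1/2})$. By Lemma \ref{lem-rec}(ii) and \eqref{pathbd}, we may assume that $L$ exceeds $L_0$ and the norms of $u^k$, $y^k$, $Z^k$ (for $k\le K$), $Z^\infty$, $\T_tx(t)$ and $\nabla\bar g(\T_tx(t))$ (for $t\ge1$). All constants below are independent of $K$. With $\bar g^*$ denoting the conjugate of $\bar g$, define
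\[
V(t,y,Z):=\Psi_L(t,y,Z)+\bar g^*(y)+\omega(t),\qquad V_k:=V(\sigma_k,y^k,Z^k)\quad(k_0\le k\le K).
\]

\textit{Step 1: dependence on $t$ and $Z$.} Inserting $X(t)$ in the definition of $\Psi_L$ and using the Fenchel--Young inequality gives $V(t,y,Z^\infty)\ge0$. Equality holds at $y=\nabla\bar g(\T_tx(t))$, because $X(t)$ is then the maximizer. Hence
\[
V(t,y,Z)=\Xi_L(t,y,Z)+\bar g^*(y)-\min_{\|y'\|\le L}\big\{\Xi_L(t,y',Z^\infty)+\bar g^*(y')\big\}.
\]
The function $\Psi_L$ is $\rho$-Lipschitz in $Z$. So Lemma \ref{lem-slow} yields, for $k_0<k\le K$,
\begin{equation}\label{drift}
V(\sigma_k,y^{k-1},Z^k)-V_{k-1}\le\frac2L\log\frac{\sigma_k}{\sigma_{k-1}}+\rho\gamma_k^{-1}\eta_k\le\theta_k\Big(\frac{4}{\varrho L}+\rho\sigma_k\eta_k\Big).
\end{equation}

\textit{Step 2: two bounds on $V_k$.} Write $\mathcal{L}_k(X):=\mathcal{L}(X;\sigma_k,y^k,Z^k)$. By Lemma \ref{lem-rec}(i), there is a constant $c_k$ such that $\mathcal{L}_k(X)=c_k-\D(X,X^k)$ on $\Omega^+$. The penalty vanishes at $\tX^k$, so
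\begin{equation}\label{sandwich}
c_k-\mu_k\le\mathcal{L}_k(\tX^k)\le\Psi_L(\sigma_k,y^k,Z^k)\le c_k .
\end{equation}
Put $\xi_k:=\mu_k+\rho\|Z^k-Z^\infty\|$, which is negligible. The Fenchel--Young inequality gives
\[
\mathcal{L}_k(X(\sigma_k))+\bar g^*(y^k)+\omega(\sigma_k)\ge-\rho\|Z^k-Z^\infty\|.
\]
Together with \eqref{sandwich}, this shows that
\begin{equation}\label{lower}
\D\big(X(\sigma_k),X^k\big)\le V_k+\xi_k .
\end{equation}

Next choose $v^k\in\bU$ with $\nabla\bar g(v^k)=y^k$, that is, $v^k\in\partial\bar g^*(y^k)$. Since $\bar g_j(v^k_j)\le\ip{y^k_j}{v^k_j}$, the sequence $\{v^k\}$ is moderate. By convexity of $\bar g_j$,
\[
G_{j,k}:=\ip{\nabla\bar g_j(u^k_j)-y^k_j}{u^k_j-v^k_j}\ge\bar g_j(u_j^k)+\bar g_j^*(y^k_j)-\ip{y^k_j}{u^k_j}\ge0 .
\]
Bound $\Psi_L$ by $\mathcal{L}_k(\tX^k)+\mu_k$, and bound $\omega(\sigma_k)$ by the value of the objective of \eqref{path} at $\tX^k$. We obtain
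\begin{equation}\label{upper}
V_k\le\bar g(u^k)+\bar g^*(y^k)-\ip{y^k}{u^k}+\xi_k\le{\textstyle\sum_j}G_{j,k}+\xi_k .
\end{equation}

\textit{Step 3: contraction.} Insert $\tX^k$ in the definition of $\Psi_L(\sigma_k,y^{k-1},Z^k)$, and use \eqref{sandwich} and $v^k\in\partial\bar g^*(y^k)$. This gives
\[
V_k\le V(\sigma_k,y^{k-1},Z^k)+\ip{v^k-u^k}{y^k-y^{k-1}}+\mu_k .
\]
By Lemma \ref{lem-rec}(iii), the inner product equals $-\sum_j\beta_{j,k}G_{j,k}$ plus $\theta_k$ times a negligible term. Each $G_{j,k}$ is nonnegative, so \eqref{upper} yields
\[
{\textstyle\sum_j}\beta_{j,k}G_{j,k}\ge\frac{\theta_k}{2r}(V_k-\xi_k).
\]
Combine these estimates with \eqref{drift} and $\sigma_k\ge\sigma_K^{1/2}$. There are $\epsilon'>0$ and $0<a_K=O(\sigma_K^{-\epsilon'})$ such that
\[
\Big(1+\frac{\theta_k}{2r}\Big)(V_k-a_K)\le V_{k-1}-a_K+\mu_k\qquad(k_0<k\le K).
\]
Moreover, $\log(1+\frac{\theta_k}{2r})\ge\frac{\theta_k}{4r}\ge\frac{\varrho}{8r}\log\frac{\sigma_k}{\sigma_{k-1}}$. Iterating, we get
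\[
V_K\le a_K+\Big(\frac{\sigma_{k_0}}{\sigma_K}\Big)^{\varrho/(8r)}(V_{k_0})_++\sum_{k>k_0}\mu_k .
\]
By \eqref{upper}, $(V_{k_0})_+$ is at most a power of $\log\sigma_K$. By \eqref{tails}, the last sum is negligible in $K$. So the whole right-hand side is negligible, and by \eqref{lower} so is $\D(X(\sigma_K),X^K)$.

The norm estimates now follow from \eqref{close}, from $\D(\tX^K,X^K)\le\mu_K$ and from the rate of convergence of $X(t)$. The limit is optimal by Lemma \ref{lem-val}. The assertion about polynomials is Lemma \ref{lem-normal}.
\end{proof}

\begin{remark}[\textbf{Comments on the role of splitting}]
The blocks $y_j$ relax at different rates $\beta_{j,k}$. Step 3 works because each $G_{j,k}$ is nonnegative on its own, which is also the principle behind Hopfield's energy function \cite{h84}. If $g$ couples the blocks, convexity controls only the sum of the $G_{j,k}$, and a combination with unequal weights can be negative. Section \ref{sec-div} exploits this.
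\end{remark}

Because \eqref{cond} involves two points, it also contains the Bregman proximal gradient method
\begin{equation}\label{bpg}
X^k=\arg\min_{X\in\Omega^+}\big\{\ip{\nabla f(X^{k-1})}{X}+\gamma_k\D(X,X^{k-1})\big\},\qquad X^0\in\Omega^+ .
\end{equation}
Call $\gamma>0$ \emph{admissible} if $\gamma\phi-f$ is convex on $\Omega^+$. For a polynomial $f$, every large $\gamma$ is admissible, since $\Omega$ is bounded.

\begin{corollary}\label{cor-bpg}
Let Assumption \ref{assA} hold, let $f$ be a convex polynomial of degree less than eight, and let $\gamma_k\equiv\gamma$ be admissible. Then \eqref{bpg} converges to a solution of \eqref{prob} at the rate $O(k^{-\epsilon})$ for some $\epsilon>0$.
\end{corollary}
\begin{proof}
Condition \eqref{cond} holds with $\tX^k=X^{k-1}$, $\nu_k=\eta_k=0$ and $\mu_k=\D(X^{k-1},X^k)$. By \cite[Lemma 5]{bbt17}, for all $U\in\Omega^+$,
\[
\gamma^{-1}\big(f(X^k)-f(U)\big)\le\D(U,X^{k-1})-\D(U,X^k).
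\]
The choice $U=X^{k-1}$ gives $\gamma\mu_k\le f(X^{k-1})-f(X^k)$, so the function values decrease. The first choice of $U$ in the proof of Lemma \ref{lem-val} then gives $f(X^k)-f^*=O(\log k/k)$. Hence the conclusion of Lemma \ref{lem-val} holds, and $\sum_{i\ge k}\mu_i$ is negligible. The proofs of Lemma \ref{lem-rec} and Theorem \ref{thm-conv} use the assumption on $\{\mu_k\}$ only through these two facts.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to convex quadratic semidefinite programs}\label{sec-quad}

In this section $f$ is a convex quadratic function with Hessian $\mathcal{Q}$. Under Assumptions \ref{assA} and \ref{assB}(i), Theorem \ref{thm-conv} shows that the exact BPPA converges to the limit as $t\to\infty$ of
\[
\arg\min_{X\in\Omega^+}\Big\{\ip{\nabla f(X^*)}{x}+\frac{1+\sqrt\varrho}{2}\ip{x}{\mathcal{Q}x}+\frac1t\D(X,X^0)\Big\},\qquad x=X-X^* .
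\]
For a constant parameter, the method thus follows the central path of the problem in which the quadratic term is doubled. For a geometric schedule, the convergence is R-linear.

For a Bregman function, $\sup_k\gamma_k<\infty$ is enough for the exact iterates to converge \cite[Theorem 3.2]{yt22}. The dependence of the limit on $\varrho$ makes this false for $-\log\det$.

\begin{proposition}[\textbf{Irregular proximal parameters}]\label{prop-quad}
Let $\Omega=\{X\in\bS^4_+:\tr X=1\}$, $X^0=I/4$ and
\[
f(X)=X_{33}+\tfrac12(X_{22}+2X_{13})^2 .
\]
Under Assumption \ref{assB}(i), the limit $\xi$ of $X^k_{11}$ in the exact BPPA satisfies
\begin{equation}\label{xi}
\Big(\frac1{1-\xi}-\frac1\xi\Big)\Big(\frac1{1+\sqrt\varrho}+2\xi\Big)=1 .
\end{equation}
Moreover, the exact BPPA fails to converge for some nonincreasing sequence $\{\gamma_k\}$.
\end{proposition}
\begin{proof}
Put $u=X_{22}+2X_{13}$, $\pi_1=1+\sqrt\varrho$ and $y=\pi_1tu$. On the path \eqref{path}, there is a multiplier $\lambda$ such that
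\[
X^{-1}=\lambda I+tE_{33}+y(E_{22}+E_{13}+E_{31}).
\]
Hence
\[
X_{44}=\frac1\lambda,\qquad X_{22}=\frac1{\lambda+y},\qquad\frac1{X_{11}}=\lambda-\frac{y^2}{\lambda+t},\qquad X_{13}=-\frac{yX_{11}}{\lambda+t}.
\]
By \eqref{pathbd} and Lemma \ref{lem-sa}, $y/\sqrt t$ has a finite limit $\bar y$. Since $X^\infty$ is optimal, $X_{22}$ and $X_{33}$ tend to zero. Thus $X_{44}\to1-\xi$, and $\xi\ge1/2$ because $X_{11}\ge X_{44}$. The third identity now shows that $\lambda$ is bounded and that $\bar y^2=1/(1-\xi)-1/\xi$. Passing to the limit in $\sqrt t\,u=\sqrt t\,(X_{22}+2X_{13})$ gives $\bar y\ne0$ and $\bar y/\pi_1=1/\bar y-2\bar y\xi$. These two equations give \eqref{xi}.

By \eqref{xi}, the endpoints for $\varrho=1$ and $\varrho=1/2$ are at some distance $d>0$. They do not depend on any finite initial part of the schedule. Keep $\gamma_k$ constant until $X^k$ is within $d/3$ of the first endpoint. Then halve $\gamma_k$ at each step until $X^k$ is within $d/3$ of the second, and repeat. By Theorem \ref{thm-conv}, every phase ends. The resulting sequence does not converge.
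\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A divergent example of degree eight}\label{sec-div}

In this section we show that the degree bound in Theorem \ref{thm-conv} is sharp, even for a constant parameter. We first find a stable cycle in a small system with two relaxation rates. We then construct a convex polynomial whose rescaled dual recursion approximates that system.

\subsection{A model system}

Identify $\R^4$ with $\mathbb{C}^2$ through $y\leftrightarrow(y_1+\ii y_2,\,y_3+\ii y_4)$. Hermitian $2\times2$ matrices then become symmetric $4\times4$ matrices. Let
\[
A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\mathbf{1}=\begin{pmatrix}1\\1\end{pmatrix},\qquad H=\begin{pmatrix}117&-115+24\ii\\-115-24\ii&118\end{pmatrix},\qquad v=\begin{pmatrix}2+3\ii\\1+3\ii\end{pmatrix}.
\]
Then $\det H=5$, so $H\succ0$. Moreover,
\begin{equation}\label{Hv}
Hv=(47+30\ii,\ -40-39\ii)^\top,\qquad v^*Hv=27 .
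\end{equation}
For $\delta\in(0,1)$, consider on $\{y^*Hy<1\}$ the system
\begin{equation}\label{model}
\dot y=-Ay-\kappa\,\mathbf{1}\mathbf{1}^\top Hy,\qquad\kappa=\frac{1-\delta}{1-y^*Hy}.
\end{equation}

\begin{lemma}\label{lem-model}
For all small $\delta>0$, the circle $\Gamma^0:=\{zv:z\in\mathbb{C},\ 27|z|^2=\delta\}$ is a stable cycle of \eqref{model}.
\end{lemma}
\begin{proof}
Let $v':=(6+3\ii,\ 7+3\ii)^\top$. From $\mathbf{1}^\top H=(2-24\ii,\ 3+24\ii)$ we get
\[
\mathbf{1}^\top Hv=7-9\ii,\qquad\mathbf{1}^\top Hv'=33+39\ii .
\]
It follows that $v$ and $v'$ are eigenvectors of $-A-\mathbf{1}\mathbf{1}^\top H$, with eigenvalues $3\ii$ and $-8-3\ii$. Also $v+v'=(8+6\ii)\mathbf{1}$. In the coordinates $y=z(v+\zeta v')$, system \eqref{model} therefore becomes
\[
\dot z=\big(3\ii+(\kappa-1)\psi(\zeta)\big)z,\qquad\dot\zeta=-(8+6\ii)\zeta+(\kappa-1)\psi(\zeta)(1-\zeta),
\]
where
\[
\psi(\zeta):=-\frac{7-9\ii+(33+39\ii)\zeta}{8+6\ii},\qquad\psi(0)=\frac{-1+57\ii}{50}.
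\]
Put $\chi:=\log(27|z|^2/\delta)$ and $h(\zeta):=(v+\zeta v')^*H(v+\zeta v')/27$, so that $h(0)=1$. Then
\[
\dot\chi=2(\kappa-1)\operatorname{Re}\psi(\zeta),\qquad\kappa-1=\frac{\delta\,(e^\chi h(\zeta)-1)}{1-\delta e^\chi h(\zeta)} .
\]
Thus $(\chi,\zeta)\in\R\times\mathbb{C}$ satisfies an autonomous system. Its equilibrium $(0,0)$ corresponds to $\Gamma^0$, on which $\dot z=3\ii z$.

The real Jacobian at this equilibrium is $J_0+\frac{\delta}{1-\delta}J_1$, with $J_0$ and $J_1$ independent of $\delta$. The matrix $J_0$ is block diagonal. Its $\chi$-block is $0$, and its $\zeta$-block has eigenvalues $-8\pm6\ii$. The $(\chi,\chi)$ entry of $J_1$ is $2\operatorname{Re}\psi(0)=-1/25$. By first-order perturbation of simple eigenvalues, the Jacobian has eigenvalues $-8\pm6\ii+O(\delta)$ and $-\delta/25+O(\delta^2)$. For small $\delta$, each of these eigenvalues $\lambda$ has negative real part. The nontrivial Floquet multipliers of $\Gamma^0$ are the numbers $e^{2\pi\lambda/3}$, which proves the claim.
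\end{proof}

We fix such a $\delta$ from now on.

\subsection{The polynomial}

Let $b_0:=(18+12\sqrt6)/5$, so that $40b_0^2=288b_0+864$, and put
\[
G(\alpha,\beta):=\tfrac97\alpha^8+b_0\,\alpha^4\beta^2+\beta^4 .
\]
Then
\[
\nabla^2G=\begin{pmatrix}72\alpha^6+12b_0\alpha^2\beta^2&8b_0\alpha^3\beta\\8b_0\alpha^3\beta&2b_0\alpha^4+12\beta^2\end{pmatrix},\qquad\det\nabla^2G=144\,b_0\,\alpha^2(\alpha^4-\beta^2)^2 .
\]
Hence $G$ is convex, and $\nabla^2G(1,1)=\ell\ell^\top$ for a vector $\ell$ with $\ell_1,\ell_2>0$. So $G$ couples a variable of order eight with a variable of order four, and its Hessian at $(1,1)$ has rank one.

For an integer $N\geq1$, $c\in\R^2$ and $s\in\R^4$, define
\[
P_N(c,s):=N\Big(\frac{c_1^8}{64}+\frac{c_2^4}{16}\Big)+\frac{(1-\delta)\sqrt N}{8}\sum_{i=1}^2\ \sum_{\iota=\pm1}G\Big(c_1+\frac{\iota\,s_i}{\ell_1N^{1/4}},\ c_2+\frac{\iota\,s_{i+2}}{\ell_2N^{1/4}}\Big).
\]
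This is a convex polynomial of degree eight. If $c_1,s_1,s_2$ have weight $1/8$ and $c_2,s_3,s_4$ have weight $1/4$, all its monomials have weight $1$. The terms of odd order in $s$ cancel. So Taylor expansion gives, as $N\to\infty$ and uniformly on bounded sets,
\begin{equation}\label{Plimit}
\frac1N\nabla_cP_N\to\Big(\frac{c_1^7}8,\ \frac{c_2^3}4\Big),\qquad\frac12\nabla_sP_N\to\frac{1-\delta}8\,Q(c)\,s .
\end{equation}
Here $Q(c)$ is a symmetric matrix with polynomial entries, and $s^\top Q(1,1)s=(s_1+s_3)^2+(s_2+s_4)^2$. In complex notation, $Q(1,1)=\mathbf{1}\mathbf{1}^\top$.

Let $n=2N+6$. Number the rows and columns from $0$, and group them into blocks of sizes $1,5,N,N$. The second block has the indices $1,\dots,5$. Write the real $5\times5$ matrix $\Diag(H^{-1},1)$ as $B_0+B_1+B_2$. Here $B_0$ keeps the entries with both indices in $\{1,2\}$, $B_2$ keeps those with both indices in $\{3,4,5\}$, and $B_1$ keeps the rest. Put
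\[
C_0=\Diag(0,B_0,0,0),\qquad C_1=\Diag(0,B_1,I_N,0),\qquad C_2=\Diag(0,B_2,0,I_N).
\]
Our objective is the convex polynomial
\begin{equation}\label{objective}
f(X):=P_N\Big(\frac{\ip{C_1}{X}}N,\ \frac{\ip{C_2}{X}}N,\ X_{15},\ X_{25},\ X_{35},\ X_{45}\Big).
\end{equation}
The purpose of the two large blocks is to hold the rescaled values of $c_1$ and $c_2$ near $1$.

For $w=(a,y)\in\R^2\times\R^4$, let
\[
\mathcal{Z}(w):=a_1C_1+a_2C_2+{\textstyle\sum_{i=1}^4}\,y_i(E_{i5}+E_{5i}).
\]
Then $\nabla f(X)=\mathcal{Z}(F(X))$, where $F(X)\in\R^6$ is $(\frac1N\nabla_cP_N,\frac12\nabla_sP_N)$ evaluated at the arguments in \eqref{objective}. Let
\[
D_t:=\Diag\big(I_3,\ t^{-1/8}I_3,\ t^{-1/16}I_N,\ t^{-1/8}I_N\big),\qquad\Lambda:=\tfrac18\Diag(1,2,1,1,2,2).
\]
Comparing weights gives the scaling identities
\begin{equation}\label{scaling}
D_tC_0D_t=C_0,\qquad D_t\mathcal{Z}(t^\Lambda w)D_t=\mathcal{Z}(w),\qquad F(D_tXD_t)=t^{\Lambda-I}F(X).
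\end{equation}

We next identify the limiting dynamics. We have $C_0+\mathcal{Z}(w)=\Diag(0,M(w),a_1I_N,a_2I_N)$, where the $5\times5$ matrix $M(w)$ does not depend on $N$. For $a=(1,1)$,
\begin{equation}\label{Minv}
M(w)=\begin{pmatrix}H^{-1}&y\\y^\top&1\end{pmatrix},\qquad M(w)^{-1}=\begin{pmatrix}H&0\\0&0\end{pmatrix}+\frac1{1-y^\top Hy}\begin{pmatrix}-Hy\\1\end{pmatrix}\begin{pmatrix}-Hy\\1\end{pmatrix}^{\!\top},
\end{equation}
and $M(w)\succ0$ if and only if $y^\top Hy<1$. On the open set $\mathcal{W}:=\{w:a_1,a_2>0,\ M(w)\succ0\}$, put
\[
X_\circ(w):=\Diag\big(0,\ M(w)^{-1},\ a_1^{-1}I_N,\ a_2^{-1}I_N\big).
\]
Let $s(w)$ consist of the first four entries of the last column of $M(w)^{-1}$. We have $\ip{C_j}{X_\circ(w)}/N=a_j^{-1}+O(1/N)$ for $j=1,2$. So \eqref{Plimit} shows that, as $N\to\infty$ and uniformly on compact subsets of $\mathcal{W}$,
\begin{equation}\label{Flimit}
F(X_\circ(w))\to F_\infty(w):=\Big(\frac{a_1^{-7}}8,\ \frac{a_2^{-3}}4,\ \frac{1-\delta}8\,Q(a_1^{-1},a_2^{-1})\,s(w)\Big).
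\end{equation}

\begin{lemma}\label{lem-limit}
The set $\Gamma:=\{(1,1)\}\times\Gamma^0$ is a stable cycle of $\Phi(w):=-\Lambda w+F_\infty(w)$. The function $\xi(w):=(M(w)^{-1})_{11}$ is not constant on $\Gamma$.
\end{lemma}
\begin{proof}
The equations $\dot a_1=(a_1^{-7}-a_1)/8$ and $\dot a_2=(a_2^{-3}-a_2)/4$ do not involve $y$, and their Jacobian at $(1,1)$ is $-I$. On $a=(1,1)$, formula \eqref{Minv} shows that the $y$-component of $\Phi$ is $1/8$ times the right-hand side of \eqref{model}. The monodromy matrix of $\Gamma$ is therefore block triangular, and Lemma \ref{lem-model} gives stability. By \eqref{Hv} and \eqref{Minv}, at the point of $\Gamma$ with $y=zv$ we have
\[
\xi=117+\frac{\big(\operatorname{Re}[(47+30\ii)z]\big)^2}{1-\delta}.
\]
This depends on $\arg z$.
\end{proof}

\subsection{Divergence of the iterates}

\begin{theorem}[\textbf{Divergence in degree eight}]\label{thm-div}
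There exist $n$ and a convex polynomial $f$ of degree eight on $\bS^n$ with the following property. Let $\Omega=\{X\in\bS^n_+:\tr X=1\}$, and let $\{\gamma_k\}$ be any positive sequence with $\sigma_k\to\infty$ and $\sigma_{k-1}/\sigma_k\to1$, for example a constant sequence. Then there is a nonempty relatively open subset of $\Omega^+$, depending on $\{\gamma_k\}$, such that neither the exact BPPA nor the method \eqref{bpg} converges when started in it.
\end{theorem}
\begin{proof}
We use \eqref{objective} with the constraint $\tr X=R$, where $N$ and $R$ are chosen below. This is enough: $\D$ is invariant under a common scaling of its arguments, so replacing $f$ by $f(R\,\cdot)$ gives an example with unit trace.

\textit{Step 1: reduction to six variables.} For $E\in\bS^n$ and $w\in\R^6$, let
\[
X_E(w):=\big(C_0+E+\mathcal{Z}(w)+\lambda I\big)^{-1},
\]
where $\lambda$ is the unique number for which this matrix is positive definite with trace $R$. By \eqref{scaling},
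\begin{equation}\label{Xhat}
\widehat X_E(t,w):=D_t^{-1}X_E(t^\Lambda w)D_t^{-1}=\big(C_0+\mathcal{Z}(w)+D_t(E+\lambda I)D_t\big)^{-1}.
\end{equation}
Fix $w^0\in\Gamma$ and $t_0\ge1$. Put $t_k:=t_0+\sigma_k$ and $\vartheta_k:=(\gamma_kt_k)^{-1}$, and start the exact BPPA at $X^0=X_E(t_0^\Lambda w^0)$. Its iterates are characterized by feasibility and
\begin{equation}\label{opt}
(X^k)^{-1}-(X^{k-1})^{-1}-\gamma_k^{-1}\mathcal{Z}(F(X^k))\in\R I .
\end{equation}
Define $w^k$ by $t_k^\Lambda w^k=t_{k-1}^\Lambda w^{k-1}+\gamma_k^{-1}F(X^k)$. Then $X^k=X_E(t_k^\Lambda w^k)$, and \eqref{scaling} shows that $w^k$ solves
\begin{equation}\label{implicit}
w=(1-\vartheta_k)^\Lambda w^{k-1}+\vartheta_kF\big(\widehat X_E(t_k,w)\big).
\end{equation}
It is the only solution. Indeed, for any solution $w$, the matrix $X_E(t_k^\Lambda w)$ satisfies \eqref{opt} and hence equals $X^k$. This determines the right-hand side of \eqref{implicit}.

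\textit{Step 2: choice of $N$, $R$ and $E$.} Let $d:=\max_\Gamma\xi-\min_\Gamma\xi>0$. Choose a small $\varepsilon>0$ such that $\Gamma_{2\varepsilon}\subset\mathcal{W}$, and such that $\xi$ changes by at most $d/8$ between points of $\Gamma_{2\varepsilon}$ at distance at most $2\varepsilon$. Let $\varepsilon'$ be given by Lemma \ref{lem-cycle}. We claim that, for suitable $N$ and $R$ and all small $E$,
\begin{equation}\label{approx}
\big\|F(\widehat X_E(t,w))-F_\infty(w)\big\|\le\frac{\varepsilon'}2,\qquad\big|\widehat X_E(t,w)_{11}-\xi(w)\big|\le\frac d8
\end{equation}
for all $t\ge1$ and $w\in\Gamma_{2\varepsilon}$.

First use \eqref{Flimit} to fix $N$ such that $\|F(X_\circ(w))-F_\infty(w)\|\le\varepsilon'/4$ on $\Gamma_{2\varepsilon}$. Next let $E=0$. Then $\widehat X_0(t,w)$ is block diagonal, and its $(0,0)$ entry is $1/\lambda$. So $\lambda>0$, and since $D_t\preceq I$, the trace constraint gives $R\le1/\lambda+\tr X_\circ(w)$. Thus $\lambda\to0$ as $R\to\infty$, uniformly in $t\ge1$ and $w\in\Gamma_{2\varepsilon}$. By \eqref{Xhat}, all entries of $\widehat X_0(t,w)$ other than $(0,0)$ converge uniformly to those of $X_\circ(w)$. The map $F$ does not involve the $(0,0)$ entry. We can therefore fix $R$ so that \eqref{approx} holds for $E=0$ with the smaller bounds $\varepsilon'/3$ and $d/9$.

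Finally, $\lambda$ is determined by $\tr(D_t\widehat X_ED_t)=R$. The left-hand side has a strictly negative derivative in $\lambda$. This remains true for $D_\infty:=\lim_{t\to\infty}D_t\neq0$, where for $E=0$ the equation again has a unique solution $\lambda>0$. By the implicit function theorem and the compactness of $\{D_t:1\le t\le\infty\}\times\Gamma_{2\varepsilon}$, we have $\widehat X_E\to\widehat X_0$ uniformly as $E\to0$. This proves the claim. Note that $N$ and $R$ do not depend on $\{\gamma_k\}$.

\textit{Step 3: the iterates follow the cycle.} Since $\gamma_k\sigma_k\to\infty$, a large $t_0$ makes $\sup_k\vartheta_k$ as small as we wish. Moreover, $\sum_k\vartheta_k=\infty$, because $\prod_{i\le k}(1-\vartheta_i)=t_0/t_k\to0$.

Suppose that $w^{k-1}\in\Gamma_\varepsilon$. On the closed ball of radius $\varepsilon$ about $w^{k-1}$, the right-hand side of \eqref{implicit} is continuous. By \eqref{approx}, it is within $O(\vartheta_k)$ of $w^{k-1}$, with a uniform constant. For large $t_0$ it thus maps the ball into itself. Brouwer's theorem and the uniqueness from Step 1 give $\|w^k-w^{k-1}\|=O(\vartheta_k)\le\varepsilon$. Using \eqref{implicit} and \eqref{approx} again, and increasing $t_0$ if necessary, we obtain
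\begin{equation}\label{euler}
\Big\|\frac{w^k-w^{k-1}}{\vartheta_k}-\Phi(w)\Big\|\le\frac{\varepsilon'}2+O(\vartheta_k)\le\varepsilon'\qquad\text{for all }w\in[w^{k-1},w^k].
\end{equation}
So Lemma \ref{lem-cycle} applies to the polygonal curve that goes from $w^{k-1}$ to $w^k$ in time $\vartheta_k$. It follows that $\{w^k\}$ stays in $\Gamma_\varepsilon$ and comes within $2\varepsilon$ of every point of $\Gamma$ infinitely often.

The scaling $D_t$ leaves the index $1$ unchanged, so $X^k_{11}=\widehat X_E(t_k,w^k)_{11}$. By \eqref{approx} and the choice of $\varepsilon$,
\[
\limsup_{k\to\infty}X^k_{11}-\liminf_{k\to\infty}X^k_{11}\ge d/2>0 .
\]
Every feasible $X^0$ near $X_0(t_0^\Lambda w^0)$ equals $X_E(t_0^\Lambda w^0)$ for the small matrix $E=(X^0)^{-1}-X_0(t_0^\Lambda w^0)^{-1}$. This gives the open set of starting points.

\textit{Step 4: the gradient method.} For \eqref{bpg}, the vector $F(X^k)$ in Step 1 is replaced by $F(X^{k-1})$. Equation \eqref{implicit} becomes the explicit formula
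\[
w^k=(1-\vartheta_k)^\Lambda\Big(w^{k-1}+\frac{\vartheta_k}{1-\vartheta_k}F\big(\widehat X_E(t_{k-1},w^{k-1})\big)\Big).
\]
Then \eqref{euler} follows directly from \eqref{approx}, and the rest of Step 3 is unchanged.
\end{proof}

\begin{remark}[\textbf{Comments on the continuous trajectory}]
The divergence is not caused by the discretization. The Hessian Riemannian gradient flow \cite{abb04}, also called the affine scaling trajectory, is given here by $\frac{d}{dt}X^{-1}-\nabla f(X)\in\R I$ and $\tr X=R$. With $X=X_E(t^\Lambda w)$ and $\tau=\log t$, it becomes $dw/d\tau=-\Lambda w+F(\widehat X_E(t,w))$. By \eqref{approx}, Lemma \ref{lem-cycle} applies directly, so this flow also fails to converge from an open set of starting points. The central path of the same problem converges, because it is bounded and semialgebraic.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec-end}

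Consider convex polynomials on bounded, strictly feasible spectrahedra, and a constant proximal parameter. In this setting the log-determinant BPPA converges on all problems of degree at most $d$ if and only if $d<8$. The positive result allows the inexact condition of \cite{yt22} and every schedule covered by Assumption \ref{assB}. The negative result shows that convexity, algebraic data and the standard barrier together do not guarantee convergence of the iterates.

Several questions remain open. The matrix size in Theorem \ref{thm-div} comes from a limiting argument, and we do not know the smallest size for which divergence occurs. That theorem also does not cover geometric schedules. The exponent in Theorem \ref{thm-conv} depends on the instance and is not explicit. Finally, Lemma \ref{lem-normal} uses convexity of $f$ outside the semidefinite cone, so the threshold may be lower for polynomials that are convex only on $\Omega$.

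\end{document}
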